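# How Many Cycles Does a Push Campaign Need? Tight Regret Bounds via Random Dual Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the push-advertising problem of Wang, Truong, Zhu and Zhang. Each of $n$ users can be sent one of $m$ budgeted messages and clicks independently with a known probability. A click on a message earns that message's reward, which is at most 1, until the budget runs out. Feedback is observed only between cycles. We determine how much is lost by using $K$ cycles instead of the optimal policy that observes users one at a time. For every fixed $m\ge2$ and $K$, the optimal worst-case regret is
$$\Theta\big(n^{2^{-K}}(\log n)^{1/2-2^{-K}}\big).$$
For fixed $m$, bounded worst-case regret requires $\log_2\log n-O(1)$ cycles. With $\lceil\log_2\log n\rceil$ cycles, an algorithm based on linear programming has regret $O(m^5)$. The upper bounds hold for all clickthrough probabilities and budgets, with no smoothness or non-degeneracy assumption.

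The main tool is a new upper bound on the dynamic program. Using mixed discriminants, we construct a random dual price for each state, and a benchmark whose increments are exact expectations over that price. The benchmark is always within $O(m^5)$ of the optimum, whereas the usual linear program can be off by $\Omega(\sqrt n)$.

## 1. Introduction

A platform that sends push notifications chooses whom to contact first, but it must wait hours to learn who clicked. It therefore sends messages in a few large batches, or *cycles*. Clicks beyond an advertiser's budget earn nothing, so each batch risks either wasting users or leaving budget unspent.

Wang, Truong, Zhu and Zhang, henceforth WTZZ, formulated this problem for Alibaba Group. They showed that one cycle has regret $O(\sqrt n)$ and that two cycles have regret $O(n^{1/4}\log n)$. Their two-cycle bound requires user profiles drawn from a density bounded above and below, budgets proportional to $n$, and an unbudgeted message that every user likes best.

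This leaves open what each further cycle is worth, and whether a few cycles can recover essentially all the value of full adaptivity. The obstacle is the benchmark. The optimal policy chooses among exponentially many subsets of distinct users, and the linear program (LP) that usually stands in for it is too coarse. We replace the LP's dual price with a random price, as the following example illustrates.

**Example 1.** Two messages each pay 1 for at most one click. User X has clickthrough probabilities $(0.6,0.3)$, so the optimal reward is $0.6$. Let $w=(1,1)$ with probability $0.4$ and $w=(0.5,1)$ with probability $0.6$.

A free click on the first message raises the optimal reward by $0.7=\mathbf E[w_1]$. A free click on the second raises it by $1=\mathbf E[w_2]$. Adding instead a user with probabilities $(0.5,0.4)$ raises it by $0.44=\mathbf E[\max(0.5w_1,0.4w_2)]$. Thus a single random vector prices both clicks and users.

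We show that every instance has a benchmark that is priced in this way.

### 1.1. Overview of Algorithms and Contributions

Our first contribution is this benchmark (Theorem 2). Relative to it, the loss from a decision equals its expected reduced cost under the random price. There is no approximation error to accumulate over users. Moreover, the random price nearly clears the market.

Our second contribution is the *Iterated Reservation Algorithm*. In each cycle, it solves an LP with slightly enlarged capacities and holds back the users who are closest to preferring another message. All cycles before the last planned one lose at most 1 in total (Theorem 3).

Finally, we give a lower bound that matches in $n$ and $K$, including the logarithmic factor (Theorem 4). Three cycles, for example, have optimal worst-case regret $\Theta(n^{1/8}(\log n)^{3/8})$. We have not optimized the constants or the dependence on $m$. The lower bound is a worst-case statement, and we do not claim it for the smooth populations of WTZZ.

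## 2. Literature Review

The closest work is WTZZ. We use their model and their idea of reserving, for each pair of messages, the users with the largest ratios of clickthrough probabilities.

Our problem is also related to re-solving in revenue management. Jasin and Kumar (2012) obtain bounded regret under non-degeneracy, and the exponent $2^{-K}$ with $K$ LP solves. Bumpensanti and Wang (2020) obtain bounded regret under degeneracy with $O(\log\log n)$ solves. Li, Wang and Zhang (2024) obtain the exponent $(1/2+\epsilon)^K$ under degeneracy when arrival probabilities are known. Our schedule shrinks at a similar doubly exponential rate. The last two papers assume finitely many customer types and consumption that is known before each decision, which makes a hindsight LP an accurate benchmark.

When consumption is realized after the decision, Li, Wang and Zhang (2026) show that both fluid and hindsight-type LPs can be loose by $\Omega(\sqrt n)$. They obtain bounded regret under multinomial logit choice through a Gaussian-smoothed benchmark. Their customers are identically distributed, their constant depends on the choice model, and their policy observes every purchase. Our users may all differ, and our constant depends only on $m$. Adding up one-step losses against a relaxation follows Vera and Banerjee (2021) and Vera, Banerjee and Gurvich (2021).

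Barak and Talgam-Cohen (2026) study limited adaptivity in stochastic knapsack, with multiplicative guarantees. Bartroff (2006) studies the sampling of one Brownian motion in stages until it crosses a boundary. Our rates already occur in that one-dimensional problem, and our lower bound uses the same tradeoff between overshoot and undershoot.

Our construction borrows two classical devices. One is integration by parts for mixed Monge–Ampère measures. The other is the extraction of the multilinear part of a determinant, as in Marcus, Spielman and Srivastava (2015). To our knowledge, they have not previously been used to bound a dynamic allocation problem.

## 3. Model Formulation

There are $n$ users and $m\ge2$ messages. Write $[n]=\{1,\dots,n\}$. Logarithms without a base are natural.

**Clickthrough probabilities.** Each user receives at most one message. If sent message $j$, user $i$ clicks with known probability $p_{ij}\in[0,1]$, independently of the other users.

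**Reward and budget.** Message $j$ has reward $r_j\in(0,1]$ and capacity $c_j\in\{0,\dots,n\}$. With $N_j$ clicks, it earns $r_j\min(N_j,c_j)$. Infinite capacity is equivalent to $c_j=n$. Fractional capacities can be rounded, which changes every policy's reward by at most $m$.

**Number of cycles.** In each cycle, a policy sends messages to some uncontacted users and then observes their responses.

**States and prices.** A *state* $(S,N)$ consists of the set of uncontacted users and the vector of click counts, with $|S|+\|N\|_1\le n$. We write $y=c-N$, which may have negative entries. A *price* is a vector $w\in W=\prod_j[0,r_j]$, where $w_j$ is the value of one more click on message $j$. Define
$$\eta_i(w)=\max_j p_{ij}w_j .$$
An assignment $x:S\to[m]$ is a *best response* to $w$ if $p_{i,x(i)}w_{x(i)}=\eta_i(w)$ for all $i\in S$. Its *load* on message $j$ is $d_j(x)=\sum_{i:x(i)=j}p_{ij}$.

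## 4. Performance Measure

Let $V^\Pi$ be the expected reward of a policy $\Pi$, and let $V^{OPT}$ be the optimum with unlimited cycles. The *regret* of $\Pi$ is $V^{OPT}-V^\Pi$. Let $\mathcal R_m(n,K)$ be the supremum, over instances, of the smallest regret attainable in $K$ cycles. Define
$$\Psi(n,K)=n^{2^{-K}}\big(1+2^{-K}\log n\big)^{1/2-2^{-K}}.$$

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that, for all $n,K\ge1$ and $m\ge2$,*
$$C_1\Psi(n,K)\le1+\mathcal R_m(n,K)\le C_2\,m^5\,\Psi(n,K).$$

The theorem follows from Theorems 3 and 4. We have $\Psi(n,K)\le e\sqrt2$ when $K\ge\log_2\log n$, and $\Psi$ stays bounded only if $K\ge\log_2\log n-O(1)$.

## 5. Random Prices and Upper Bound on OPT

The LP bound at a state is the minimum over $\pi\in W$ of
$$U(S,N;\pi)=\sum_{i\in S}\eta_i(\pi)+\sum_j(r_jc_j-\pi_jy_j).$$
This bound can be loose. Suppose only one message attracts clicks, with probability $1/2$, reward 1 and capacity $n/2$. Then the bound exceeds $V^{OPT}$ by $\mathbf E[(n/2-\mathrm{Bin}(n,1/2))^+]=\Theta(\sqrt n)$. The following theorem provides a replacement. Let $e_j$ be the $j$-th unit vector.

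**Theorem 2.** *For every instance, there is a function $F$ on states and, for each state $(S,N)$, a probability law $P_{S,N}$ of a price $w\in W$ and a best response $J:S\to[m]$ to $w$, with the following properties.*

*(a) $F(\emptyset,N)=\sum_jr_j\min(N_j,c_j)$, and $F(S,N)\le U(S,N;\pi)$ for all $\pi\in W$.*

*(b) If $|S|+\|N\|_1<n$, then for all $i\notin S$ and all $j$,*
$$F(S\cup\{i\},N)-F(S,N)=\mathbf E_{S,N}[\eta_i(w)],$$
$$F(S,N+e_j)-F(S,N)=\mathbf E_{S,N}[w_j].$$

*(c) For all $j$ and all $h\ge4m$,*
$$P_{S,N}\big(w_j>0,\ d_j(J)\ge y_j+h\big)\le\exp\Big(-\frac{h^2}{8(y_j^++h)}\Big).$$
*If also $h\le y_j$, then*
$$P_{S,N}\big(w_j<r_j,\ d_j(J)\le y_j-h\big)\le\exp\Big(-\frac{h^2}{8y_j}\Big).$$

Call the expected decrease in $F$ caused by a decision its *loss*.

**Corollary 1.** *The loss from sending message $j$ to user $i$ in state $(S\cup\{i\},N)$ is*
$$\mathbf E_{S,N}[\eta_i(w)-p_{ij}w_j]\ge0.\tag{1}$$
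*Consequently, $V^{OPT}\le F([n],0)$, and the regret of a policy is at most its expected total loss.*

*Proof.* After the decision, the expected value of $F$ is $F(S,N)+p_{ij}\mathbf E_{S,N}[w_j]$. This gives (1). Discarding a user has loss $\mathbf E_{S,N}[\eta_i(w)]\ge0$. Reveal responses one at a time, and discard any remaining users at the end. By part (a), the expected losses sum to $F([n],0)-V^\Pi$. $\square$

The function $F$ is used only in the analysis.

## 6. The Iterated Reservation Algorithm

A *$\lambda$-plan* for a state consists of a strictly positive price $\pi\in W$ and a best response $x$ to $\pi$ such that
$$\begin{aligned}\pi_j(d_j(x)-y_j)&\le5\lambda&&\text{for all }j,\\ \pi_j(d_j(x)-y_j)&\ge\lambda&&\text{whenever }\pi_j<r_j.\end{aligned}\tag{2}$$
A plan thus overbooks each scarce message by about $\lambda$ in value. Its *size* is $\sum_{i\in S}\eta_i(\pi)=\sum_j\pi_jd_j(x)$.

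**Proposition 1.** *For every state and every $\lambda\ge m$, a $\lambda$-plan exists. It can be found by solving an LP of polynomial size and rounding at most $m$ users.*

The *reserve* of a plan is defined as follows. For $j\ne k$, list the users with $x(i)=j$ and $p_{ij}>0$ in decreasing order of $p_{ik}/p_{ij}$. Let $R^{jk}$ be the shortest prefix with $\sum_{i\in R^{jk}}\eta_i(\pi)\ge8m\lambda$, or the whole list if there is no such prefix. The reserve is $R=\bigcup_{j\ne k}R^{jk}$. Since $\eta_i(\pi)\le1$,
$$\sum_{i\in R}\eta_i(\pi)\le9m^3\lambda.\tag{3}$$

The schedule is fixed in advance. Let $s_1=\max(n,m^2)$. Cycle $\tau$ is the *last* cycle if $\tau=K$ or $s_\tau\le10^{14}m^8$, and in that case $\lambda_\tau=\sqrt{s_\tau}$. Otherwise,
$$\lambda_\tau=22\sqrt{s_\tau\log s_\tau},\qquad s_{\tau+1}=9m^3\lambda_\tau.$$

In cycle $\tau$, the algorithm, denoted IRA, works as follows:

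1. Compute a $\lambda_\tau$-plan $(x,\pi)$ for the current state.
2. If its size exceeds $s_\tau$, *abort*: send every remaining user the message assigned by the previous cycle's plan, and stop. This cannot happen when $\tau=1$.
3. If this is the last cycle, send $x(i)$ to every remaining user $i$, and stop.
4. Otherwise, send $x(i)$ to every remaining user $i$ outside the reserve, and observe the responses.

## 7. Analysis of the Iterated Reservation Algorithm

By (1), a decision is free unless the random price favors a different message. If the price favors moving an unreserved user from $j$ to $k$, it favors moving all of $R^{jk}$. That would leave some message far from clearing, which Theorem 2(c) makes unlikely. The following deterministic lemma is the basis of this argument.

**Lemma 1.** *Let $x$ and $J$ be best responses, on the same set of users, to $\pi>0$ and $w\ge0$, respectively. Define $\zeta=d(J)-d(x)$ and $g_i=\eta_i(w)-p_{i,x(i)}w_{x(i)}$.*

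*(a) If $w\not\le\pi$, then some $k$ has $w_k>\pi_k$ and $\zeta_k\ge0$.*

*(b) If $w\le\pi$ and $I_j=\{i:x(i)=j,\ g_i>0\}$ is nonempty, then some $k$ has $w_k<\pi_k$ and $\pi_k\zeta_k\le-\frac1m\sum_{i\in I_j}\eta_i(\pi)$.*

*Proof.* We may ignore users whose probabilities are all zero. Let $\kappa_k=w_k/\pi_k$. For every other user,
$$\eta_i(\pi)\kappa_{J(i)}\ge\eta_i(w)=\eta_i(\pi)\kappa_{x(i)}+g_i .$$
Hence $\kappa_{J(i)}\ge\kappa_{x(i)}$, strictly if $g_i>0$.

For (a), let $B=\{k:\kappa_k>1\}$. If $x(i)\in B$, then $J(i)\in B$. Each user therefore contributes a nonnegative amount to $\sum_{k\in B}w_k\zeta_k$, so some term of this sum is nonnegative.

For (b), any $i\in I_j$ gives $\kappa_j<\kappa_{J(i)}\le1$. Let $B=\{k:\kappa_k\le\kappa_j\}$. If $J(i)\in B$, then $x(i)\in B$. Each user therefore contributes a nonpositive amount to $\sum_{k\in B}\pi_k\zeta_k$. A user in $I_j$ has $J(i)\notin B$ and contributes $-\eta_i(\pi)$. Take the smallest term of the sum. $\square$

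In the next three lemmas, $(x,\pi)$ is a $\lambda$-plan of size at most $s$, with $\lambda\ge m$ and reserve $R$. First, contacting the unreserved users is nearly free.

**Lemma 2.** *If $16m\le\lambda\le s$, then Step 4 has loss at most $s^2e^{-\lambda^2/(160s)}$.*

Second, the remaining problem is much smaller.

**Lemma 3.** *Let $m\le\lambda'<\lambda/10$. With probability at least $1-me^{-\lambda^2/(8s)}$, every $\lambda'$-plan for the state after Step 4 has size at most $9m^3\lambda$.*

Third, following a plan to the end costs $O(m\lambda)$.

**Lemma 4.** *Suppose $s\le\lambda^2$ and all remaining users are sent their messages under $x$, in a fixed order. There is a function $Z\ge0$ of the final click counts with $\mathbf E[Z^2]\le(8m\lambda)^2$ such that, after any intermediate history, the remaining loss is at most $\mathbf E[Z\mid\text{history}]$.*

**Theorem 3.** *For every instance and every $K\ge1$, IRA uses at most $K$ cycles and satisfies*
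$$V^{OPT}-V^{IRA}\le F([n],0)-V^{IRA}\le Cm^5\Psi(n,K),$$
*where $C$ is an absolute constant.*

Taking $K$ large shows that $0\le F([n],0)-V^{OPT}=O(m^5)$ on every instance.

## 8. Lower Bound on the Regret

**Theorem 4.** *Let $r_1=1/2$, $c_1=n$, $r_2=1$ and $c_2=\lfloor n/4\rfloor$. Let $p_{i1}=p_{i2}=1/2$ and $p_{ij}=0$ for $j>2$. For an absolute constant $C_1>0$, every $K$-cycle policy has regret at least $C_1\Psi(n,K)-1$.*

In this instance, message 1 is effectively unbudgeted and has the highest clickthrough probability for every user. The structural assumption of WTZZ therefore does not, by itself, improve the rate.

## References

Barak, Z., I. Talgam-Cohen. 2026. Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

Bartroff, J. 2006. Optimal multistage sampling in a boundary-crossing problem. *Sequential Analysis* **25**. arXiv:1105.2322.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* **66**(7).

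Darroch, J. N. 1964. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* **35**(3).

Evans, L. C. 2010. *Partial Differential Equations*. 2nd ed. American Mathematical Society.

Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, Vol. 1. 3rd ed. Wiley.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* **37**(2).

Li, G., Z. Wang, J. Zhang. 2024. Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

Li, G., Z. Wang, J. Zhang. 2026. Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

Marcus, A., D. Spielman, N. Srivastava. 2015. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* **182**(1).

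Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* **67**(3).

Vera, A., S. Banerjee, I. Gurvich. 2021. Online allocation and pricing: Constant regret via Bellman inequalities. *Operations Research* **69**(3).

Wang, X., V.-A. Truong, S. Zhu, Q. Zhang. Dynamic optimization of mobile push advertising campaigns. Manuscript submitted to *Management Science*.

## 9. Appendix

### Proof of Theorem 2

We first prove three identities for general smooth convex functions. We then apply them to a smoothed instance and pass to the limit.

**Step 1: Three identities.** An *agent* $a$ is a smooth convex function $f_a$ on $\mathbb R^m$ whose gradient $q_a$ satisfies $q_a\ge0$ and $\sum_jq_{aj}\le1$. Let $H_a$ be its Hessian. Given $w$, the agents produce independent outputs $\xi_a$, equal to $e_j$ with probability $q_{aj}(w)$ and to $0$ otherwise.

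For a finite set $A$ of agents, $t\in\mathbb R^A$ and $z\in\mathbb R^m$, put
$$u=z-\mathbf 1,\qquad H_t=\sum_at_aH_a,\qquad E_t=\exp\Big(\sum_at_a\,u\cdot q_a\Big).$$
Let $L_A=\prod_{a\in A}(1+\partial_{t_a})\big|_{t=0}$. This operator sums the Taylor coefficients of the squarefree monomials in $t$. In particular, for $a\in A$,
$$L_A[t_aG]=L_{A-a}\big[G|_{t_a=0}\big].\tag{4}$$
Define scalars $\rho_A(w;b)$ and matrices $M_A(w;b)$, for $b\in\mathbb Z_+^m$, by
$$\sum_b\rho_A(w;b)z^b=L_A[E_t\det H_t],\qquad\sum_bM_A(w;b)z^b=L_A[E_t\operatorname{adj}H_t].$$
Since $1+u\cdot q_a=\mathbf E[z^{\xi_a}]$, expanding gives
$$\rho_A(w;b)=\sum_{T\subseteq A,\ |T|=m}D_T(w)\,P\Big(\sum_{a\in A\setminus T}\xi_a=b\Big),\tag{5}$$
where $D_T$ is the coefficient of $\prod_{a\in T}t_a$ in $\det H_t$, a mixed discriminant. Writing each $H_a$ as a sum of positive semidefinite rank-one matrices and applying the Cauchy–Binet formula shows that $D_T\ge0$. Hence $\rho_A\ge0$.

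The matrix $M_A$ has the same kind of expansion, with $|T|=m-1$ and matrix coefficients. In both expansions, the coefficient of $T$ vanishes if $H_a=0$ for some $a\in T$.

We claim that
$$\rho_{A+a}-\rho_A=\operatorname{div}_w(M_Aq_a)\quad\text{for }a\notin A,\tag{6}$$
$$\sum_{a\in A}H_aM_{A-a}=\rho_AI,\tag{7}$$
$$\sum_{a\in A}q_{aj}(w)\,\rho_{A-a}(w;b)=(b_j+1)\,\rho_A(w;b+e_j).\tag{8}$$

The adjugate of a Hessian is symmetric and has divergence-free rows (Piola's identity; Evans 2010, §8.1.4). Also, $\nabla_wE_t=E_tH_tu$. Therefore
$$\begin{aligned}\partial_{t_a}(E_t\det H_t)&=E_t\big[(u\cdot q_a)\det H_t+\operatorname{tr}\big((\operatorname{adj}H_t)H_a\big)\big]\\&=\operatorname{div}_w\big(E_t(\operatorname{adj}H_t)q_a\big).\end{aligned}$$
Setting $t_a=0$ and applying $L_A$ proves (6). Applying $L_A$ and (4) to $E_tH_t\operatorname{adj}H_t=E_t(\det H_t)I$ proves (7). Differentiating the generating function of $\rho_A$ in $z_j$ and using (4) proves (8).

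**Step 2: A probability density for each state.** Fix $\varepsilon\in(0,1)$ and let $Q=2n+2$. The set $A(S,N)$ contains three kinds of agents.

- Each user $i\in S$ is the agent $f_i(w)=\varepsilon\log\sum_je^{p_{ij}w_j/\varepsilon}$. Its gradient is $q_{ij}=\sigma_{ij}p_{ij}$, where $\sigma_{ij}(w)=e^{p_{ij}w_j/\varepsilon}/\sum_ke^{p_{ik}w_k/\varepsilon}$.
- Each past click on message $j$ is the agent $f_a(w)=w_j$.
- Each message $j$ has $2Q$ *threshold agents* $f_a(w)=\mathbf E[(w_j-\theta_a)^+]$. Of these, $Q$ are *low*, with $\theta_a=\varepsilon V_a$, and $Q$ are *high*, with $\theta_a=r_j+\varepsilon V_a$. The $V_a$ are independent, with a smooth density supported in $[-1,1]$.

Let $b^*_j=Q+c_j-1$. Suppose $A$ is $A(S,N)$ with at most one agent removed, and $\|b-b^*\|_\infty\le n$. Then $n+1\le b_j\le4n+1$. We claim that $\rho_A(\cdot;b)$ and $M_A(\cdot;b)$ vanish outside $\prod_j[-\varepsilon,r_j+\varepsilon]$, and that
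$$\int\rho_A(w;b)\,dw=1.\tag{9}$$

If $w_j<-\varepsilon$, the threshold agents of $j$ output nothing. Coordinate $j$ of the total output is then at most $n<b_j$. If $w_j>r_j+\varepsilon$, these agents have zero Hessian, so they lie outside every contributing $T$. Each outputs $e_j$, so coordinate $j$ is at least $2Q-1>b_j$. This proves the claim about supports.

By (6) and the divergence theorem, removing a user or a click does not change the integral in (9). We may therefore assume that $A$ contains only threshold agents. Then $H_t$ is diagonal, and (5) is a product over messages. Its $j$-th factor is the density of the $(b_j+1)$-th smallest threshold of message $j$. This proves (9).

From now on, $b=b^*$ unless stated otherwise.

**Step 3: The benchmark.** Let $v_a=f_a-w\cdot q_a$, so that $\nabla v_a=-H_aw$. For $A=A(S,N)$, define
$$\Phi(A)=\sum_{a\in A}\int v_a\,\rho_{A-a}\,dw.$$
Suppose $|S|+\|N\|_1<n$, and let $a'$ be a new user or click. By (6), integration by parts, and (7),
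$$\begin{aligned}\Phi(A+a')-\Phi(A)&=\int v_{a'}\rho_A+\sum_{a\in A}\int v_a\operatorname{div}(M_{A-a}q_{a'})\\&=\int v_{a'}\rho_A+\int w^\top\Big(\sum_{a\in A}H_aM_{A-a}\Big)q_{a'}\\&=\int f_{a'}\,\rho_A.\end{aligned}\tag{10}$$

For $\pi\in W$, convexity gives $v_a(w)\le f_a(\pi)-\pi\cdot q_a(w)$. By (8) and (9),
$$\Phi(A)\le\sum_{a\in A}f_a(\pi)-\sum_j\pi_j(Q+c_j).\tag{11}$$
As $\varepsilon\to0$, the right side tends to $\sum_{i\in S}\eta_i(\pi)-\pi\cdot y$.

Now let $S=\emptyset$. Click agents have $v_a=0$, and their only effect on (5) is to shift $b^*$ to $b^*-N$. A threshold agent of $j$ has $v_a(w)=-\mathbf E[\theta_a\mathbf 1(\theta_a\le w_j)]$. Under $\rho_{A-a}$, the coordinate $w_j$ is distributed as the $(Q+y_j)$-th smallest of the other thresholds of $j$. Thus
$$\Phi(A(\emptyset,N))=-\sum_j\mathbf E\big[\text{sum of the }Q+y_j\text{ smallest thresholds of }j\big].\tag{12}$$
This tends to $-\sum_jr_jy_j^+$ as $\varepsilon\to0$.

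**Step 4: Approximate market clearing.** Generate each user's output by first drawing $J(i)$ from $\sigma_i(w)$, and then drawing a click with probability $p_{i,J(i)}$. By (5) and (9), for $\|b-b^*\|_\infty\le n$,
$$\mu_b(w,T,J)=D_T(w)\prod_{i\in S}\sigma_{i,J(i)}(w)\cdot P\Big(\sum_{a\notin T}\xi_a=b\,\Big|\,J\Big)\tag{13}$$
is a probability density in $(w,T,J)$. Given $(w,T,J)$, the coordinates of the sum are independent. Coordinate $j$ equals $X+Y+N_j$, where $X$ comes from users and $Y$ comes independently from threshold agents. The variable $X$ is a sum of independent Bernoulli variables, with
$$d_j(J)-m\le\mathbf E[X]\le d_j(J).$$

Write $P_k=P(X=k)$. By Newton's inequalities, $(k+1)P_{k+1}/P_k$ is nonincreasing on the support of $X$, which is an interval. By Darroch (1964), every mode of $X$ is $\lfloor\mathbf E X\rfloor$ or $\lceil\mathbf E X\rceil$. Hence, for an integer $\alpha$,
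$$\alpha P_k\le(k+1)P_{k+1}\quad\text{if }0\le k<\alpha\le\mathbf E[X],\tag{14}$$
$$(k+1)P_{k+1}\le(\alpha+1)P_k\quad\text{if }k\ge\alpha\ge\mathbf E[X].\tag{15}$$

Consider the event $\{w_j>\varepsilon,\ d_j(J)\ge y_j+h\}$. Whenever $D_T>0$, all low agents of $j$ lie outside $T$, and $Y\ge Q$. The equation $X+Y+N_j=b_j^*$ then forces $X\le y_j-1$. In particular, the event is null unless $y_j\ge1$ and $h\le n$.

Let $\nu=\lfloor h\rfloor-m\ge h/2$ and $\alpha=y_j+\nu\le\mathbf E[X]$. For $0\le k\le y_j-1$, (14) gives
$$P_k\le P_{k+\nu}\prod_{l=1}^{\nu}\Big(1-\frac l\alpha\Big)\le P_{k+\nu}\,e^{-h^2/(8(y_j+h))}.$$
Averaging over $Y$, we obtain $\mu_{b^*}\le e^{-h^2/(8(y_j+h))}\mu_{b^*+\nu e_j}$ pointwise on the event. The density on the right has total mass one, so the event has probability at most $e^{-h^2/(8(y_j+h))}$.

Next, consider $\{w_j<r_j-\varepsilon,\ d_j(J)\le y_j-h\}$. Here $Y\le Q$, which forces $X\ge y_j-1$. Let $\nu=\lfloor h\rfloor-1\le n$ and $\alpha=y_j-1-\nu\ge\mathbf E[X]$. For $k\ge y_j-1$, (15) gives
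$$P_k\le P_{k-\nu}\prod_{l=1}^{\nu}\frac{\alpha+1}{\alpha+l}\le P_{k-\nu}\,e^{-\nu(\nu-1)/(2y_j)}\le P_{k-\nu}\,e^{-h^2/(8y_j)}.$$
The last step uses $h\ge8$. Comparison with $\mu_{b^*-\nu e_j}$ bounds the probability of this event by $e^{-h^2/(8y_j)}$.

**Step 5: The limit.** There are finitely many states, and the supports are uniformly bounded. Along some sequence $\varepsilon\to0$, the law of $(w,J)$ under $\mu_{b^*}$ therefore converges weakly for every state. Call the limit $P_{S,N}$. Under it, $w\in W$.

Since $f_i\to\eta_i$ uniformly, (10) and (12) show that
$$F(S,N)=\sum_jr_jc_j+\lim\Phi(A(S,N))$$
exists. Equations (10)–(12) give parts (a) and (b).

For $\gamma>0$, on the open set $\{\eta_i(w)-p_{i,J(i)}w_{J(i)}>\gamma\}$ we have $\sigma_{i,J(i)}\le e^{-\gamma/\varepsilon}$. All Hessians are uniformly $O(1/\varepsilon)$, so (13) gives this set mass $O(\varepsilon^{-m}e^{-\gamma/\varepsilon})\to0$. Thus $J$ is almost surely a best response in the limit.

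Finally, apply Step 4 and the portmanteau theorem to the open events obtained by requiring $w_j>\gamma$ or $w_j<r_j-\gamma$, respectively. Letting $\gamma\to0$ proves (c). $\square$

### Proof of Proposition 1

Let $\psi_j$ be a concave piecewise-linear function with slope $r_j$ on $(-\infty,4\lambda/r_j]$ and slope $2^{-l}r_j$ on $[2^{l+1}\lambda/r_j,\,2^{l+2}\lambda/r_j]$ for $l\ge1$. A supergradient $\pi_j$ at a point $v$ lies in $(0,r_j]$ and satisfies $\pi_jv\le4\lambda$. If $\pi_j<r_j$, it also satisfies $\pi_jv\ge2\lambda$.

Maximize $\sum_j\psi_j(d_j-y_j)$ over fractional assignments of $S$. Since $d_j-y_j\le n$, only $O(1+\log n)$ pieces of each $\psi_j$ matter, so this is an LP of polynomial size. At an optimum, there are supergradients $\pi_j$ for which the assignment maximizes $\sum_j\pi_jd_j$. Every fractional assignment with the same loads then uses only best responses to $\pi$.

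Choose a vertex of the polytope of such assignments. It has at most $|S|+m$ nonzero entries, so at most $m$ users are split. Assign each of them to a message in their support. Each load changes by at most $m\le\lambda$, and (2) follows. $\square$

### Proof of Lemma 2

Let $\beta=e^{-\lambda^2/(160s)}$. Reveal the responses of the unreserved users in a fixed order. Fix one such user $i$, and let $j=x(i)$. Let $N'$ be the click counts just before $i$, let $y'=c-N'$, and let $S'\supseteq R$ be the users remaining after $i$.

Given $N'$, draw $(w,J)$ from $P_{S',N'}$. Define $g_l=\eta_l(w)-p_{l,x(l)}w_{x(l)}$ and $\zeta=d(J)-d(x|_{S'})$. By (1), it suffices to prove
$$\mathbf E[g_i]\le\beta s\,\eta_i(\pi).\tag{16}$$

*Tail bounds.* Let $\delta_k$ be the number of clicks on $k$ in this cycle before $i$, minus its mean. Then
$$\zeta_k=(d_k(J)-y'_k)-(d_k(x)-y_k)-\delta_k+p_{ij}\mathbf 1(k=j).\tag{17}$$
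Put $h_k=\lambda/\pi_k\ge\lambda$, and note that $d_k(x)\le s/\pi_k$. For $h\ge h_k/4$, we have $h\ge4m$ and
$$\exp\Big(-\frac{h^2}{8(s/\pi_k+h)}\Big)\le e^{-h\lambda/(40s)}.\tag{18}$$
By Bernstein's inequality, $P(|\delta_k|\ge h)$ is at most twice the left side.

Suppose $w_k>\pi_k$ and $\zeta_k\ge v\ge0$. Then $\pi_k<r_k$, so (2) gives $d_k(x)-y_k\ge h_k$ and $y'_k\le y_k\le s/\pi_k$. By (17), either $|\delta_k|$ or $d_k(J)-y_k'$ is at least $(h_k+v)/4$. Theorem 2(c) and (18) yield
$$P(w_k>\pi_k,\ \zeta_k\ge v)\le3\beta e^{-v\lambda/(160s)}.\tag{19}$$

Suppose instead that $w_k<\pi_k$ and $\zeta_k\le-8h_k$. Then $d_k(J)\le s/\pi_k$. By (2) and (17), either $|\delta_k|\ge h_k$ or $d_k(J)\le y'_k-h_k$. In the second case, $d_k(J)\le y'_k-h$ for $h=\max(h_k,\,y'_k-s/\pi_k)$. This $h$ depends only on $N'$ and satisfies $y'_k\le s/\pi_k+h$. Theorem 2(c) and (18) yield
$$P(w_k<\pi_k,\ \zeta_k\le-8h_k)\le3\beta.\tag{20}$$

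*The loss.* Suppose $g_i>0$, and let $k$ maximize $p_{ik}w_k$. Since $\pi>0$, we have $p_{ij}>0$. Since $i\notin R^{jk}$, we have $\sum_{l\in R^{jk}}\eta_l(\pi)\ge8m\lambda$. Moreover, each $l\in R^{jk}$ satisfies
$$\frac{g_l}{p_{lj}}\ge\frac{p_{lk}}{p_{lj}}w_k-w_j\ge\frac{g_i}{p_{ij}}>0.\tag{21}$$
Lemma 1, applied to $S'$, shows that for some message the event in (19) with $v=0$ or the event in (20) occurs. Hence $P(g_i>0)\le6m\beta$.

Multiplying (21) by $\eta_l(\pi)=p_{lj}\pi_j$ and summing over $R^{jk}$ gives
$$g_i\le\frac{\eta_i(\pi)}{8m\lambda}\sum_{l\in S'}g_l .$$
Since $x$ is a best response to $\pi$, we have $\pi\cdot\zeta\le0$. Using also $\zeta_k\ge-d_k(x)$,
$$\sum_{l\in S'}g_l=w\cdot\zeta\le(w-\pi)\cdot\zeta\le s+\sum_k\zeta_k^+\,\mathbf 1(w_k>\pi_k).$$
By integrating (19), each term of the last sum has expectation at most $480\beta s/\lambda$. Therefore
$$\mathbf E[g_i]\le\frac{\eta_i(\pi)}{8m\lambda}\Big(6m\beta s+\frac{480m\beta s}{\lambda}\Big).$$
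This implies (16) because $\lambda\ge32$. $\square$

### Proof of Lemma 3

Let $\delta_k$ be the number of clicks on $k$ in Step 4 minus its mean. That mean is at most $s/\pi_k$. The Chernoff bound for the lower tail gives $P(\pi_k\delta_k<-\lambda/2)\le e^{-\lambda^2/(8s)}$. Suppose none of these $m$ events occurs.

Let $(x',\pi')$ be a $\lambda'$-plan for the new state, with remaining capacities $y'$. If $\pi'\not\le\pi$, Lemma 1(a) gives a $k$ with $\pi_k<\pi'_k\le r_k$ and $d_k(x')\ge d_k(x|_R)$. Then
$$\pi'_k(d_k(x')-y'_k)\ge\pi'_k(d_k(x)-y_k+\delta_k)\ge\lambda/2>5\lambda',$$
which contradicts (2). Hence $\pi'\le\pi$, and (3) bounds the size. $\square$

### Proof of Lemma 4

Let $\bar N$ be the final click counts, and define
$$Z=\sum_j\big[\pi_j(\bar N_j-c_j)^++(r_j-\pi_j)(c_j-\bar N_j)^+\big].$$
Since $x$ is a best response to $\pi$, the value of $U(\cdot\,;\pi)$ at any intermediate state is the conditional expectation of $\sum_j[r_jc_j+\pi_j(\bar N_j-c_j)]$. This sum equals the final reward plus $Z$. Theorem 2(a) now gives the bound on the remaining loss.

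Write $\bar N_j-c_j=d_j(x)-y_j+\delta_j$, where $\delta_j$ has mean zero and variance at most $s/\pi_j$. By (2), the first term for message $j$ has $L^2$ norm at most $5\lambda+\sqrt s\le6\lambda$.

The second term is zero if $\pi_j=r_j$, and is otherwise at most $(-\delta_j-\lambda/\pi_j)^+$. By the Chernoff bound, this exceeds $v$ with probability at most
$$\exp\big(-\pi_j(\lambda/\pi_j+v)^2/(2s)\big)\le e^{-v\lambda/s}.$$
Its second moment is thus at most $2s^2/\lambda^2\le2\lambda^2$. The triangle inequality completes the proof. $\square$

### Proof of Theorem 3

Suppose cycle $\tau$ is not the last. Then $m^3\le(10^{-14}s_\tau)^{3/8}$. Since $\sqrt{\log s}\le2s^{1/8}$ for $s\ge1$, it follows that
$$s_{\tau+1}\le s_\tau/200,\qquad\lambda_{\tau+1}<\lambda_\tau/10,\qquad16m\le\lambda_\tau\le s_\tau .$$
Every cycle, including the last, has $\lambda_\tau\ge m$, so all the plans exist.

Condition on reaching Step 4 of cycle $\tau$. By Lemma 2, this step has loss at most $s_\tau^{2-484/160}\le1/s_\tau$. By Lemma 3, the next cycle aborts with probability at most $ms_\tau^{-60}$. An abort completes the plan of cycle $\tau$. By Lemma 4 and the Cauchy–Schwarz inequality, its contribution to the loss is at most
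$$\mathbf E[Z\,\mathbf 1(\text{abort})]\le8m^{3/2}\lambda_\tau s_\tau^{-30}\le1/s_\tau .$$
The $s_\tau$ decrease geometrically and exceed $10^{14}$, so these contributions sum to at most 1. If $\tau^*$ is the last cycle, Lemma 4 bounds the loss of Step 3 by $8m\sqrt{s_{\tau^*}}$. Thus
$$F([n],0)-V^{IRA}\le1+8m\sqrt{s_{\tau^*}}.\tag{22}$$

Let $\ell_\tau=1+2^{-\tau}\log n$ and $a_\tau=\Psi(n,\tau)^2$. Directly from the definitions,
$$a_1=n,\qquad1\le a_{\tau+1}\le a_\tau,\qquad\log a_\tau\le3\ell_\tau,\qquad a_{\tau+1}\le\sqrt{a_\tau\ell_\tau}\le2a_{\tau+1}.\tag{23}$$
We claim that $s_\tau\le Dm^8a_\tau$ for a large absolute constant $D$. This holds for $\tau=1$. If it holds for $\tau$, then
$$s_{\tau+1}=198m^3\sqrt{s_\tau\log s_\tau}\le396m^7\sqrt{D\big(3+\log(Dm^8)\big)}\;a_{\tau+1}\le Dm^8a_{\tau+1}.$$
Either $\tau^*=K$ or $s_{\tau^*}\le10^{14}m^8$. In both cases, (22) is $O(m^5\Psi(n,K))$. $\square$

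### Proof of Theorem 4

Write $c=c_2$. The reward equals $\frac12(N_1+N_2)+\frac c2-\frac12|N_2-c|$, and $\mathbf E[N_1+N_2]\le n/2$.

Consider the sequential policy that sends message 2 until it has $c$ clicks, and message 1 afterwards. It has $\mathbf E[N_1+N_2]=n/2$. With $X\sim\mathrm{Bin}(n,1/2)$, it also has
$$\mathbf E|N_2-c|=\mathbf E[(c-X)^+]\le\mathbf E[(n/2-X)^2]/n=1/4 .$$
Hence every policy has regret at least $\frac12\mathbf E|N_2-c|-\frac18$.

For integers $y$, define
$$G_0(y)=|y|,\qquad G_K(y)=\inf_{b\in\mathbb Z_+}\mathbf E\big[G_{K-1}(y-\mathrm{Bin}(b,1/2))\big].$$
By backward induction, every $K$-cycle policy has $\mathbf E|N_2-c|\ge G_K(c)$. Also, $G_K(y)\ge(-y)^+$. Let $\Gamma_K(s)=\inf_{y\ge s}G_K(y)$, and let $s_0$ be a sufficiently large absolute constant. Below, $y\ge s\ge s_0$ and $X\sim\mathrm{Bin}(b,1/2)$.

*One cycle.* If $b\le y$, then $\mathbf E|y-X|\ge y/2$. If $b>y$, every atom of $X$ is at most $b^{-1/2}$, so $P(|X-y|<\sqrt b/8)\le1/2$. Hence $\Gamma_1(s)\ge\sqrt s/16$.

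*Several cycles.* Let $h=\frac1{10}\sqrt{y\log y}$ and $\varphi(s)=\frac1{20}\sqrt{s\log s}$.

If $b\ge2(y-h)$, then $X$ stochastically dominates $\mathrm{Bin}(\lceil2(y-h)\rceil,1/2)$. Binomial tails at $O(\sqrt{\log y})$ standard deviations are asymptotic to normal tails (Feller 1968, §VII.6). Thus $P(X\ge y+h)\ge y^{-0.04-o(1)}$, and so $\mathbf E[(X-y)^+]\ge y^{0.4}$.

If $b<2(y-h)$, Hoeffding's inequality gives $y-X\ge h/2\ge\varphi(s)$ with probability at least $1-y^{-1/400}$. Combining the two cases, for $K\ge2$,
$$\Gamma_K(s)\ge\min\big\{s^{0.4},\ (1-s^{-1/400})\,\Gamma_{K-1}(\varphi(s))\big\}.\tag{24}$$

*Iteration.* Use the notation of (23). We may assume $a_K\ge\max(800^2,800s_0)$, since otherwise the theorem holds with a small $C_1$. Let $u_1=c$ and $u_{\tau+1}=\varphi(u_\tau)$.

We claim that $u_\tau\ge a_\tau/800$ for $\tau\le K$. This holds for $\tau=1$. If it holds for $\tau$, then $u_\tau\ge\sqrt{a_\tau}\ge\max(e,n^{2^{-\tau}})$, so $\log u_\tau\ge\ell_\tau/2$. By (23),
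$$u_{\tau+1}\ge\sqrt{a_\tau\ell_\tau}/800\ge a_{\tau+1}/800 .$$

In particular, $u_\tau\ge s_0$ for all $\tau\le K$. Since $\varphi(s)\le\min(s/2,s^{0.8})$ and $s_0$ is large, we have $\sum_{\tau<K}u_\tau^{-1/400}\le1/2$, and $u_\tau^{0.4}\ge\sqrt{u_K}$ for $\tau<K$. Iterating (24) gives
$$G_K(c)\ge\frac{\sqrt{u_K}}{32}\ge\frac{\Psi(n,K)}{32\sqrt{800}},$$
which proves the theorem. $\square$
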